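# Superposition and Unique Factorization of Irreducible Finite Markov Chains in Continuous Time

Claude

*Autonomous unpublished manuscript*

## *Abstract*

We determine when a sum of independent processes is an irreducible continuous-time Markov chain on a finite subset of $\mathbb R^d$. Every independent summand of such a chain is, up to a deterministic function, either zero or again such a chain. Every stationary chain of this kind is a sum of independent indecomposable chains, uniquely up to order and translation. A sum of independent chains of this kind is Markov if and only if its value reveals how many indecomposable factors of each type occupy each state. We apply these results to fluid queues with many sources.

# 1 Introduction

The input to a queue is usually a sum of contributions from independent sources, and exact analysis of the queue usually rests on a Markov description of that input. These two requirements are in tension, because adding independent Markov processes tends to destroy the Markov property.

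Fendick [1] found a class of inputs for which they are compatible. Continuous Gaussian Markov processes that start at zero and have stationary increments and smooth covariances remain Markov under superposition, even when their parameters differ. The sum is Markov although the states of the individual sources would improve forecasts of it. Fendick remarked that this closure is exceptional, which raises the question of exactly when it occurs.

This paper answers the question for the other standard input to a fluid queue, a rate process that is an irreducible Markov chain with finitely many states. It also answers the converse question of how such a chain can be split into independent parts.

## 1.1 Discussion of Results

Throughout, a *chain* is an irreducible, time-homogeneous, continuous-time Markov chain on a finite subset of $\mathbb R^d$ with at least two points. We assume neither reversibility nor that the sources are identically distributed.

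There is one evident way for a sum of independent chains to be Markov. Suppose the summands fall into types, with a common generator for each type. The numbers of summands of each type in each state then form a Markov process. If those numbers can be recovered from the sum, then the sum is Markov too. We prove that this is the only way, once every source has been broken into its smallest independent parts.

Call a chain *prime* if its stationary version is not the sum of two independent non-deterministic processes. The main results are as follows.

- If a chain with any initial distribution is a sum of independent processes, then each summand is, up to a deterministic function, a chain or zero. Nothing but independence is assumed about the summands (Theorem 2).
- Every stationary chain is a sum of independent stationary primes, uniquely up to order and translation (Corollary 1).
- A sum of independent chains is Markov for some initial distributions if and only if it is Markov for all of them. This happens if and only if the sum determines the occupation counts of the pooled prime factors (Theorem 3).

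For example, take two independent chains whose state spaces are intervals of integers. Their sum is Markov only when both are sums of independent on-off sources with one common pair of rates. Theorem 4 bounds from below the number of hidden states needed to represent a sum of identical stationary sources. For generic rates, the usual description by occupation counts is the smallest possible.

The setting cannot simply be enlarged. Section 5 shows that the first result fails for countable state spaces, and that the other two fail in discrete time and for reducible chains.

## 1.2 Related Work

Fluid queues with many Markov sources go back to Anick, Mitra, and Sondhi [2], who treated identical on-off sources. Stern and Elwalid [3] treated superpositions of more general sources.

Whether a function of a Markov chain is Markov is the lumpability problem; see Kemeny and Snell [4] and Rogers and Pitman [5]. Burke and Rosenblatt [6] showed that a lumping of a stationary reversible chain that is Markov remains so for every initial distribution. Without reversibility this is false in general. Gurvits and Ledoux [7] give linear-algebraic tests for a given chain and function. Our results identify all solutions when the function is a sum of independent components. Requadt and Li [8] study interacting binary components with a Markov sum.

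Known classes closed under superposition include the squared Bessel processes of Shiga and Watanabe [9] and, more generally, affine processes. Krühner and Larsson [10] classified affine processes with compact state space in dimensions one and two. The binomial and trinomial chains in their list are instances of the populations below. They assume that the jump rates are affine, whereas we assume only that a sum is Markov. Wolpert and Brown [11] classified stationary, reversible, infinitely divisible Markov processes on the nonnegative integers.

Theorem 2 is an analogue for processes of the theorems of Cramér and Raikov on independent summands of normal and Poisson variables. For those theorems, and for the failure of unique factorization for distributions, see Linnik and Ostrovskii [12]. We know of no earlier version of Theorem 2, Corollary 1, or Theorem 3.

Our method uses the Lie algebra generated by a drift matrix and a control matrix, as in the bilinear systems theory of Brockett [13]. Lie algebra representations have also been used to construct dualities for particle systems, for example by Giardinà, Kurchan, Redig, and Vafayi [14]. The rank bound used for Theorem 4 goes back to Gilbert [15].

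# 2 Markov Chains as Populations of Independent Particles

Processes are indexed by $t\ge0$, and equality in law means equality of finite-dimensional distributions.

A *population* consists of $m_i$ independent particles of type $i$, for $i=1,\dots,r$. A particle of type $i$ moves as a chain on $E_i\subset\mathbb R^d$ with generator $A_i$. The *count array* $\mathbf n=(n_i(y))$ records the number of type $i$ particles at each $y\in E_i$. For any initial configuration it is a Markov process, in which a type $i$ particle moves from $y$ to $y'$ at rate $n_i(y)A_i(y,y')$. The sum of the positions is

$$\sigma(\mathbf n)\equiv\sum_{i=1}^r\sum_{y\in E_i}n_i(y)\,y, \tag{2.1}$$

and the number of count arrays is

$$\prod_{i=1}^r\binom{m_i+|E_i|-1}{|E_i|-1}. \tag{2.2}$$

We call the population *readable* if $\sigma$ is one-to-one. The sum of a readable population is a chain. Every subpopulation of a readable population is readable, as one sees by fixing the positions of the omitted particles.

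Now let $Z$ be a chain on $D$ with generator $A$, transition matrices $P(t)=e^{tA}$, and stationary row vector $\pi$. Matrices act on $V=\mathbb C^D$. Let $e_x$ be the indicator of $x$, and let $\mathbf 1=\sum_xe_x$.

The group generated by $D-D$ is free abelian, so it has a homomorphism $\theta$ into $\mathbb Z$ that is one-to-one on $D-D$. Translate $D$ so that its lowest point with respect to $\theta$ is $0$. Then $\theta$ is one-to-one and nonnegative on $D$. Let $H=\operatorname{diag}(\theta(x))$, and let $C_1,\dots,C_d$ be the diagonal matrices of the coordinates of $x$.

Write $A=\sum_vA^{[v]}$, where $A^{[v]}$ retains the entries $A(x,y)$ with $y-x=v$. Let $\mathfrak g$ be the complex Lie algebra generated by the identity $\mathrm{Id}$ and the matrices $A^{[v]}$.

We use the basic theory of highest weights, as in Humphreys [16], and the following two facts.

**(F1)** A complex matrix Lie algebra $\mathfrak g$ that contains $\mathrm{Id}$ and acts irreducibly equals $\mathbb C\,\mathrm{Id}\oplus\mathfrak s$, where $\mathfrak s=[\mathfrak g,\mathfrak g]$ is semisimple ([16], Section 19.1). The module is then a tensor product of irreducible modules of the simple ideals of $\mathfrak s$.

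**(F2)** Suppose a nontrivial finite-dimensional irreducible module of a complex simple Lie algebra has only one-dimensional weight spaces. Then either its highest weight is a fundamental weight, or the algebra is $\mathfrak{sl}(U)$ and the module is a symmetric power $\operatorname{Sym}^mU$. This is part of the classification in Howe [17], Theorem 4.6.3.

*Theorem 1: The algebra $\mathfrak g$ is generated by $\mathrm{Id}$, $A$, and $H$. It equals $\mathbb C\,\mathrm{Id}\oplus\mathfrak s$, where $\mathfrak s=\mathfrak s_1\oplus\dots\oplus\mathfrak s_r$ with each $\mathfrak s_i$ simple. There is a readable population with $r$ types, with $0\in E_i\subset D$, that has the following properties.*

i. *Its sum has state space $D$ and generator $A$.*

ii. *The space $U_i=\mathbb C^{E_i}$ is an irreducible $\mathfrak s_i$-module with a fundamental highest weight $\omega_i$, and $m_i=1$ unless $\mathfrak s_i=\mathfrak{sl}(U_i)$. When functions of the count array are regarded as symmetric tensors,*

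$$V=\bigotimes_{i=1}^r\operatorname{Sym}^{m_i}U_i\quad\text{as an }\mathfrak s\text{-module}. \tag{2.3}$$

iii. *On $U_i$, the $\mathfrak s_i$-components of $A$ and $H$ differ by scalars from $A_i$ and $\operatorname{diag}(\theta(y))$.*

iv. *For some Borel subalgebra of $\mathfrak s$, the constant function in each $U_i$ is a highest weight vector.*

Proof of Theorem 1:

Let $\mathfrak g'$ be generated by $\mathfrak g$, $H$, and the $C_j$. Since $H$ has distinct eigenvalues, a subspace invariant under $\mathfrak g'$ is spanned by some of the $e_x$. Since the chain is irreducible, such a subspace is $0$ or $V$. By (F1), $\mathfrak g'=\mathbb C\,\mathrm{Id}\oplus[\mathfrak g',\mathfrak g']$.

The matrices $H$ and $C_j$ commute with one another, and

$$[H,A^{[v]}]=-\theta(v)A^{[v]},\qquad [C_j,A^{[v]}]=-v_jA^{[v]}. \tag{2.4}$$

Hence $[\mathfrak g',\mathfrak g']\subset\mathfrak g$, and so $\mathfrak g'=\mathfrak g$. The numbers $\theta(v)$ are distinct, so (2.4) also shows that each $A^{[v]}$ lies in the Lie algebra generated by $A$ and $H$. This proves the assertions about $\mathfrak g$.

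Let $\mathfrak t$ consist of the diagonal matrices in $\mathfrak s$. It contains the traceless part of $H$, so it is its own centralizer and is a Cartan subalgebra. Its weight spaces in $V$ are the lines $\mathbb Ce_x$. By (F1) and (F2), $V$ has the form (2.3) for fundamental modules $U_i$ with one-dimensional weight spaces, where $m_i=1$ unless $\mathfrak s_i=\mathfrak{sl}(U_i)$.

We next locate the vector $\mathbf 1$. Let $\mathfrak t'$ be a Cartan subalgebra containing the semisimple part $A_s$ of the $\mathfrak s$-component of $A$. Zero is an algebraically simple eigenvalue of $A$, and all other eigenvalues have negative real part. Therefore $\mathbb C\mathbf 1$ is a weight space for $\mathfrak t'$, and its weight is the unique maximizer of $\operatorname{Re}\mu(A_s)$ over the weights $\mu$ of $V$. That weight is a vertex of the convex hull of the weights, so it is highest for a suitable Borel subalgebra. It follows that

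$$\mathbf 1=\bigotimes_i u_i^{\otimes m_i} \tag{2.5}$$

for highest weight vectors $u_i\in U_i$.

Decompose $u_i$ into weight vectors for $\mathfrak t$. No component vanishes, because no component of $\mathbf 1$ does. Let $E_i$ be, for now, the set of weights of $U_i$, and identify $U_i$ with $\mathbb C^{E_i}$ so that these components become the indicators of points. Then $u_i$ is the constant function one, and (2.3) is the space of functions of count arrays. The indicators of count arrays are weight vectors that form a basis and sum to $\mathbf 1$. They are therefore the vectors $e_x$. This gives a bijection between count arrays and points of $D$.

Up to a scalar, $A$ acts on (2.3) by applying its $\mathfrak s_i$-component to each type $i$ particle and adding the results. Since $A\mathbf 1=0$, (2.5) shows that $u_i$ is an eigenvector of that component. Subtract the eigenvalue and call the result $A_i$. Then $A_iu_i=0$, and $A$ is exactly the sum of the $A_i$ over all particles. The entry of $A$ for moving one type $i$ particle from $y$ to $y'\ne y$ is $n_i(y)A_i(y,y')$. Hence $A_i$ has nonnegative off-diagonal entries and is a generator. It is irreducible because $A$ is.

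Finally, $H$ and the $C_j$ lie in $\mathbb C\,\mathrm{Id}+\mathfrak t$. Thus $\theta(x)$ and $x$ are affine functions of the count array. The unique minimum of $\theta$, at $x=0$, must occur at an array in which all particles of each type share one state. Relabel each $y\in E_i$ by the point of $D$ obtained from that array by moving one type $i$ particle to $y$. Then $0\in E_i\subset D$ and $x=\sigma(\mathbf n)$. The population is readable, and (i)–(iv) follow. ■

For an integer vector $k=(k_1,\dots,k_r)$ with $0\le k_i\le m_i$, consider the subpopulation with $k_i$ particles of type $i$. Its sum has a state space $D_k\subset D$ and a generator $A^{(k)}$. By (ii),

$$V_k\equiv\mathbb C^{D_k}=\bigotimes_i\operatorname{Sym}^{k_i}U_i \tag{2.6}$$

is irreducible, with highest weight $\sum_ik_i\omega_i$ and highest weight vector $\mathbf 1$. For $k=0$ the sum is the zero process. We write $m=(m_1,\dots,m_r)$ and $\lambda=\sum_im_i\omega_i$.

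# 3 Independent Summands of a Markov Chain

We now show that the independent summands of $Z$ all come from subpopulations. The plan is to factor the generating polynomials of $Z$ completely.

Let $G$ be the simply connected complex algebraic group with Lie algebra $\mathfrak s$, and let $B$ be the Borel subgroup given by Theorem 1(iv). Let $\bar G$ be the image of $G$ in $PGL(V)$. This is the quotient of $G$ by its finite center, which acts by scalars on every $V_k$. Topological terms in this section refer to the Zariski topology, except for intervals of time. We need one more standard fact.

**(F3)** The ring $\mathbb C[G]$ of regular functions is a unique factorization domain whose units are the nonzero constants; see Popov [18] and Knop, Kraft, and Vust [19]. Its eigenvectors under right translation by $B$ are the nonzero functions $\gamma\mapsto\nu\gamma v$, where $v$ is a highest weight vector of an irreducible module and $\nu$ is a linear functional on that module. The weight of such an eigenvector is the weight of $v$. This last description is the algebraic Peter–Weyl theorem; see Goodman and Wallach [20].

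On each $V_k$, write $P(t)$ for the transition matrix and $[z]=\operatorname{diag}(z^{\theta(x)})$. In particular, $[0]=e_0e_0^{\top}$. For a complex row vector $\nu$ on $V_k$ and a set of times $I=\{t_1<\dots<t_N\}\subset(0,\infty)$, define

$$\Delta_\nu(\gamma)\equiv\nu\gamma\mathbf 1,\qquad M^\nu_I(z_1,\dots,z_N)\equiv\nu P(t_1)[z_1]P(t_2-t_1)[z_2]\cdots[z_N]\mathbf 1 . \tag{3.1}$$

When $\nu$ is the initial distribution of $Z$, we have $M_I^\nu=E\prod_jz_j^{\theta(Z(t_j))}$.

*Proposition 1: If $\nu$ is a probability vector on $D$, then $\Delta_\nu=\prod_l\Delta_{\nu_l}$ with each $\Delta_{\nu_l}$ irreducible. Here $\nu_l$ is a row vector on some $V_{k(l)}$, $\nu_l\mathbf 1=1$, $k(l)\ne0$, and $\sum_lk(l)=m$. The product of the factors over any set $S$ of indices is $\Delta_\mu$ for a row vector $\mu$ on $V_k$, where $k=\sum_{l\in S}k(l)$, and*

$$M_I^\mu=\prod_{l\in S}M_I^{\nu_l}\quad\text{for every }I. \tag{3.2}$$

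*If $\nu=\pi$, the $\nu_l$ are the stationary distributions of the individual particles.*

Proof of Proposition 1:

The function $\Delta_\nu$ is a $B$-eigenvector of weight $\lambda$. Since $B$ is connected, it preserves each irreducible component of the zero set. By (F3), each irreducible factor is therefore a $B$-eigenvector with a nonzero dominant weight. These weights sum to $\lambda$, so each has the form $\sum_ik_i\omega_i$ with $0\le k_i\le m_i$. By (F3) and (2.6), the factors and their partial products have the stated form. We can normalize them because $\Delta_\nu$ equals one at the identity.

For nonzero $z_j$, Theorem 1(iii) shows that the matrix product in (3.1) acts on $U_i$ as $\kappa_i\gamma$, for scalars $\kappa_i\ne0$ and some $\gamma\in G$. It therefore acts on $V_k$ as $\big(\prod_i\kappa_i^{k_i}\big)\gamma$. This gives (3.2).

In stationarity the particles may be taken independent, so $\Delta_\pi$ is the product of the corresponding functions for single particles. Each of those is irreducible, because a fundamental weight is not a sum of two nonzero dominant weights. ■

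The main task is to prove that the factors in (3.2) cannot be split further when $I$ is large enough. This needs two preparations.

Let $T_t(z)\in\bar G$ be the class of $e^{tA}[z]e^{-tA}$, for $z\neq 0$. Call $I$ *rich* if the map

$$(z_1,\dots,z_N)\mapsto T_{t_1}(z_1)\cdots T_{t_N}(z_N)$$

from $(\mathbb C\setminus\{0\})^N$ to $\bar G$ has dense image.

*Proposition 2: Every nonempty open interval of positive times contains a rich set.*

Proof of Proposition 2:

Among finite subsets of the interval, choose $I$ so that the closure $K$ of the image has maximal dimension. The set $K$ is irreducible. For any later $t$ in the interval, the closure for $I\cup\{t\}$ is irreducible and contains $K$, so it equals $K$. Hence $KT_t(z)=K$ for all $z\ne0$.

The Lie algebra of the closed subgroup $\{\gamma:K\gamma=K\}$ thus contains $e^{t\operatorname{ad}A}H$, modulo scalars, for an interval of values of $t$. It therefore contains every $(\operatorname{ad}A)^jH$. These elements generate a subalgebra normalized by $A$ and $H$, which is an ideal of $\mathfrak s$ by Theorem 1. Since $H$ has a nonzero component in every $\mathfrak s_i$, this ideal is $\mathfrak s$. Hence $K=\bar G$. ■

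*Proposition 3: On $V_k$ with $k\ne0$, let*

$$f=a[z_1]P(s_1)[z_2]\cdots P(s_{N-1})[z_N]b, \tag{3.3}$$

*where every $s_j>0$, the row vector $a$ satisfies $ae_0\ne0$, and the column vector $b$ has no zero entry. Let $2\le j\le N$.*

i. *The degree of $f$ in $z_j$ is $\max\theta(D_k)$, and remains so if any of the other variables are set to zero.*

ii. *Every nonconstant factor of $f$ depends on $z_j$.*

Proof of Proposition 3:

Split the product at $[z_j]$ to write

$$f=\sum_{x\in D_k}\alpha_x(z_1,\dots,z_{j-1})\,z_j^{\theta(x)}\,\beta_x(z_{j+1},\dots,z_N).$$

The transition matrices have positive entries, so every $\alpha_x$ and $\beta_x$ is nonzero at the origin. This proves (i) and shows that $f(0)\ne0$.

Suppose an irreducible factor $h$ does not depend on $z_j$. Then it divides $\alpha_x\beta_x$ for every $x$. Since the $\alpha_x$ and the $\beta_x$ involve disjoint variables, $h$ divides all the $\alpha_x$ or all the $\beta_x$. Because $h(0)\ne0$, it is not a monomial, and so it has a zero at which all coordinates are nonzero. At such a point every matrix in (3.3) is invertible, so neither of the vectors $\alpha$ and $\beta$ can vanish. This is a contradiction. ■

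Degrees add under multiplication. Consequently, a substitution that does not lower the degree of a polynomial in $z_j$ does not lower that degree for any of its factors. We use this twice in the next proof.

*Proposition 4: Let $\nu$ be a row vector on $V_k$, with $k\neq0$, such that $\Delta_\nu$ is irreducible and $\nu P(t)e_0\ne0$ for all $t>0$. Then there is a finite set $I_*$ such that $M_I^\nu$ is irreducible over $\mathbb C$ for every finite $I$ with $I_*\subset I\subset(0,\infty)$.*

Proof of Proposition 4:

*Step 1: No repeated factors.* Take a set of times consisting of at least two times followed by a rich set. Write $y$ for the variables at the earlier times and $w$ for those at the rich set. Let $f$ be the polynomial in (3.1) with its final vector replaced by $b$, where $b=\mathbf 1$ or $b=P(s)e_0$ for some $s>0$. Write

$$f(y,w)=a(y)\,g(w)\,b,$$

where $g(w)$ is the product of the matrices that follow the last of the $y$ variables. Proposition 3 applies to $f$.

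For $w$ with nonzero coordinates, let $\bar g(w)\in\bar G$ be the class of the same matrix product on $V$. It determines $g(w)$ up to a scalar. By richness, $\bar g$ has dense image, so it is a submersion on a nonempty open set. Let $\mathcal U$ be the nonempty open subset on which, in addition, $g(w)b$ has no zero entry.

The weight of $e_0$ uniquely minimizes $H$, so $e_0$ is a highest weight vector for some Borel subgroup. Borel subgroups are conjugate, so $b$ is a multiple of a vector in $G\mathbf 1$. For $y$ with nonzero coordinates, $a(y)$ is a multiple of a vector in $\nu G$. Hence $\gamma\mapsto a(y)\gamma b$ is a nonzero multiple of a two-sided translate of $\Delta_\nu$, and is irreducible. Its zero set defines an irreducible hypersurface $\Gamma_y\subset\bar G$. Its differential is nonzero over a dense open subset $\Gamma_y^\circ$ of $\Gamma_y$. By the chain rule,

$$w\in\mathcal U\ \text{ and }\ \bar g(w)\in\Gamma_y^\circ\quad\Longrightarrow\quad d_wf(y,w)\ne0. \tag{3.4}$$

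Let $h$ be an irreducible factor of $f$. By Proposition 3(ii) it depends on both $y$ and $w$. It therefore divides no nonzero polynomial in $y$ alone or in $w$ alone. It follows that its zero set meets $\{w\in\mathcal U\}$, and that this part of the zero set has dense projection to the $y$ variables. So for all $y$ in a dense open set, $\{w\in\mathcal U:h(y,w)=0\}$ is nonempty. This set has codimension at most one, and $\bar g$ is a submersion on $\mathcal U$. Its image is thus a constructible subset of $\Gamma_y$ of full dimension. For such $y$,

$$\bar g\big(\{w\in\mathcal U:h(y,w)=0\}\big)\ \text{ contains a dense open subset of }\Gamma_y. \tag{3.5}$$

By (3.4) and (3.5), $h$ has a zero at which $df\ne0$. Hence $f$ has no repeated factor.

*Step 2: A factor depends on $w$ only through $\bar g(w)$, up to a scalar.* Let $I_*$ consist, in increasing order, of two times, a rich set, one further time, and a second rich set. Write $w$ for the variables of the second rich set, $z$ for the variable just before them, and $y'$ for the rest. Put $y=(y',z)$ and $M=M^\nu_{I_*}$, and use the notation of Step 1 with $b=\mathbf 1$.

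Since $[0]=e_0e_0^\top$,

$$M(y',0,w)=L(y')R(w),\qquad R(w)=e_0^\top g(w)\mathbf 1. \tag{3.6}$$

The polynomial $L$ has the form treated in Step 1, with $b=P(s)e_0$, so it has no repeated factor. The polynomial $R$ has no zero in $\mathcal U$.

Fix $w\in\mathcal U$. Proposition 3 applies to $M(\cdot,w)$ with final vector $g(w)\mathbf 1$. Each irreducible factor of $M(\cdot,w)$ therefore depends on the second variable, and still does after $z$ is set to zero. By (3.6), these nonconstant restrictions multiply to a nonzero multiple of $L$, so they are pairwise coprime. Thus a divisor of $M(\cdot,w)$ is determined, up to a scalar, by its restriction to $z=0$.

Now let $F$ divide $M$. By (3.6), $F(y',0,w)=F_L(y')F_R(w)$, where $F_R$ divides $R$. Suppose that $w,\tilde w\in\mathcal U$ and $\bar g(w)=\bar g(\tilde w)$. Then $M(\cdot,w)$ and $M(\cdot,\tilde w)$ are proportional. Their divisors $F(\cdot,w)$ and $F(\cdot,\tilde w)$ both restrict to nonzero multiples of $F_L$. Therefore

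$$F(\cdot,w)\ \text{ is a nonzero multiple of }\ F(\cdot,\tilde w). \tag{3.7}$$

*Step 3: Irreducibility for $I_*$.* Suppose $M=FF'$ with both factors nonconstant. Choose $y$ so that (3.5) holds for an irreducible factor of $F$ and for one of $F'$. Dense open subsets of $\Gamma_y$ intersect, so there are $w,\tilde w\in\mathcal U$ with

$$F(y,w)=0,\qquad F'(y,\tilde w)=0,\qquad\bar g(w)=\bar g(\tilde w)\in\Gamma_y^\circ .$$

By (3.7), $F(y,\tilde w)=0$ as well. Both factors vanish at $(y,\tilde w)$, so $dM=0$ there. This contradicts (3.4).

*Step 4: Larger sets.* Let $I\supset I_*$, and let $z_j$ be the variable at the last time of $I_*$. Every nonconstant factor of $M_I^\nu$ depends on $z_j$. Setting the variables outside $I_*$ equal to one gives $M_{I_*}^\nu$, which has the same degree in $z_j$ by Proposition 3(i). A nontrivial factorization of $M_I^\nu$ would therefore give one of $M_{I_*}^\nu$. ■

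*Theorem 2: Let $Z$ be a chain with any initial distribution, translated and represented as in Theorem 1. Suppose that*

$$Z(t)=X_1(t)+\dots+X_n(t)\quad\text{almost surely, for each }t\ge0,$$

*where $X_1,\dots,X_n$ are independent $\mathbb R^d$-valued processes. Then there are deterministic functions $c_j$ with sum zero, and nonnegative integer vectors $k^j$ with sum $m$, such that $X_j-c_j$ is a Markov process on $D_{k^j}$ with generator $A^{(k^j)}$. If $Z$ is stationary, so is each $X_j-c_j$.*

Proof of Theorem 2:

For $t>0$, the support of $Z(t)$ is $D$. By independence, the supports of the $X_j(t)$ are finite sets whose sum is $D$. Differences of points within any one of them lie in $D-D$. Let $c_j(t)$ be the lowest point of the $j$th support with respect to $\theta$. Then $\sum_jc_j(t)=0$, and

$$Y_j(t)\equiv X_j(t)-c_j(t)=X_j(t)+\sum_{j'\ne j}c_{j'}(t)$$

takes values in $D$.

Let $\nu$ be the initial distribution of $Z$, and let $F_{j,I}$ be the generating polynomial of $(\theta(Y_j(t)))_{t\in I}$. By independence and Proposition 1,

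$$\prod_jF_{j,I}=M_I^\nu=\prod_lM_I^{\nu_l}. \tag{3.8}$$

Taking $I=\{t\}$ and $z_1=0$ gives $\prod_l\nu_lP(t)e_0=\Pr(Z(t)=0)>0$. So Proposition 4 applies to every $\nu_l$. Hence all factors on the right of (3.8) are irreducible whenever $I$ contains a certain finite set.

All polynomials in (3.8) equal one at $(1,\dots,1)$. By unique factorization, for each such $I$ there is a partition of the indices $l$ into possibly empty sets $S_1,\dots,S_n$ with

$$F_{j,I}=\prod_{l\in S_j}M_I^{\nu_l}\quad\text{for every }j.$$

A partition that works for $I$ works for every subset of $I$. There are finitely many partitions, so one of them works for all $I$.

By (3.2), $F_{j,I}=M_I^{\mu_j}$ for all $I$, where $\mu_j$ is a row vector on $V_{k^j}$ and $\sum_jk^j=m$. Since $\theta$ is one-to-one on $D$, the vector $\mu_jP(t)$ is the distribution of $Y_j(t)$. Letting $t\downarrow0$ shows that $\mu_j$ is a probability vector. Thus, for $t>0$, $Y_j$ has the law of the Markov process with generator $A^{(k^j)}$ started from $\mu_j$. If $\nu=\pi$, Proposition 1 shows that $\mu_j$ is stationary.

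It remains to include time zero. The law just found shows that there is a random variable $\xi_j$ with $\Pr(Y_j(t)=\xi_j)\to1$ as $t\downarrow0$. Also $\Pr(Z(t)=Z(0))\to1$. The largest atom of a sum of independent variables is no larger than that of any summand, so $X_j(t)-X_j(0)$ has an atom whose mass tends to one. Hence $X_j(0)-\xi_j$ is almost surely constant. Take this constant as $c_j(0)$. Since $\sum_j\xi_j=Z(0)$, these constants sum to zero. ■

*Corollary 1 (unique factorization): Every stationary chain is equal in law to a finite sum of independent stationary prime chains. Their laws are unique up to order and translation, and they are the particles of Theorem 1. A chain is prime if and only if $\mathfrak s$ is simple and $\lambda$ is a fundamental weight.*

Proof of Corollary 1: If $r=1$ and $m_1=1$, Theorem 2 shows that the chain is prime. Otherwise Theorem 1 decomposes it. This proves the last assertion.

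Since $\mathrm{Id}$, $A$, and $H$ generate $\mathfrak g$, Theorem 1(iii) shows that the algebra of a single type $i$ particle is $\mathbb C\,\mathrm{Id}\oplus\mathfrak s_i$, acting on $U_i$. So each particle is prime.

Given any decomposition into independent stationary primes, Theorem 2 identifies each summand with a stationary subpopulation plus a deterministic function. That function is constant by stationarity, and the subpopulation has exactly one particle by primality. ■

# 4 Closure Under Superposition

Given independent chains $X_1,\dots,X_n$, collect the prime factors of their stationary versions. Regard two primes as the same type when they differ only by a translation, and fix one representative of each type. We call the result the *pooled population*. Its sum differs from $X_1+\dots+X_n$ only by a constant.

*Theorem 3: For independent chains $X_1,\dots,X_n$ in $\mathbb R^d$, with sum $S$, the following statements are equivalent:*

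i. *For some choice of initial distributions, $S$ is a Markov process, not necessarily time-homogeneous.*

ii. *For every choice of initial distributions, $S$ is a chain, with a generator that does not depend on that choice.*

iii. *The pooled population is readable. Equivalently, the number of possible values of $S$ equals (2.2).*

Proof of Theorem 3:

By Theorem 1, each $X_j$, started anywhere, can be realized as the sum of its particles started from a suitable configuration. Under (iii), $S$ is a one-to-one function of the pooled count array, which gives (ii). Clearly (ii) implies (i).

Assume (i). As $u\to\infty$, the finite-dimensional distributions of $S(u+\cdot)$ converge to those of the sum $Z$ of the stationary versions. On a finite state space the Markov property is expressed by polynomial identities among finite-dimensional probabilities, so it passes to the limit. The process $Z$ is also stationary and continuous in probability, and all its transition probabilities over positive times are positive. Hence $Z$ is a chain.

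Theorem 1 represents $Z$ by a readable population. No two of its types are translates of one another. Indeed, each $E_i$ has lowest point $0$, so such types would have equal state spaces, and exchanging the positions of two of their particles would contradict readability. By Corollary 1, this population is the pooled population, up to translation of the types. This proves (iii). ■

We call a two-state chain an *on-off source*.

*Corollary 2 (consecutive integer states): Let $X$ and $Y$ be independent chains with state spaces $\{0,\dots,N\}$ and $\{0,\dots,N'\}$. Then $X+Y$ is Markov if and only if their generators are those of sums of $N$ and $N'$ independent on-off sources on $\{0,1\}$, all with the same two rates.*

Proof of Corollary 2: Sufficiency is clear. For necessity, let $\mathcal A$ and $\mathcal B$ be the sets of count arrays of $X$ and $Y$, indexed by the pooled types. By Theorems 1 and 3,

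$$|\mathcal A+\mathcal B|=N+N'+1=|\mathcal A|+|\mathcal B|-1.$$

For sets of size at least two in a torsion-free abelian group, this equality forces both to be arithmetic progressions with a common difference. So the pooled count arrays lie on a line. Their affine dimension is $\sum_i(|E_i|-1)$, so there is a single type, with two states. ■

*Corollary 3 (arbitrarily many copies): Translate the prime types of a chain $X$ so that each $E_i$ contains $0$. Sums of $n$ independent copies of $X$ are Markov for all $n$ if and only if the nonzero points of $E_1,\dots,E_r$, listed together, are linearly independent over the rationals. For an integer-valued chain, this means that its prime factors are identical on-off sources.*

Proof of Corollary 3: Two count arrays with the same sum give an integer relation among the nonzero points. Conversely, for large $n$, the positive and negative parts of such a relation extend to two count arrays with the same sum, by placing the remaining particles at $0$. Now apply Theorem 3. ■

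# 5 Examples

*A threshold in the number of sources.* Let $X$ be any chain on $\{0,1,K\}$, where $K\ge3$ is an integer. By (2.2), a three-state chain that is not prime consists of two identical on-off sources, and so has equally spaced states. Hence $X$ is prime. The counts of $n$ copies can be recovered from their sum exactly when $n<K$. The sum is therefore Markov if and only if $n<K$, whatever the transition rates.

*Infinite state spaces.* Split the customers of a stationary $M/M/\infty$ queue according to whether their service times exceed one. This writes the queue length, an irreducible Markov process, as the sum of two independent $M/G/\infty$ queue lengths.

The component with short services has bivariate Poisson distributions at pairs of times, and hence linear regressions. If it were Markov, its autocorrelation would satisfy $\rho(s+t)=\rho(s)\rho(t)$. But $\rho(1/2)>0$ and $\rho(1)=0$. So Theorem 2 fails on countable state spaces. Independent Gaussian processes with the same two covariances show that it also fails for the Ornstein–Uhlenbeck process.

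*Discrete time and reducible chains.* The uniform distribution on $\{0,\dots,5\}$ is the convolution of the uniform distributions on $\{0,1\}$ and $\{0,2,4\}$. It is also the convolution of those on $\{0,1,2\}$ and $\{0,3\}$. All four factors are indecomposable. A sequence of independent variables with this distribution is thus an irreducible discrete-time chain with two decompositions that have no common refinement.

Likewise, two independent sequences of Bernoulli trials with different parameters have a Markov sum that does not reveal which trial succeeded. Processes that are constant in time give the same counterexamples for reducible chains in continuous time.

# 6 Queues Driven by Superposed Markov Sources

Let independent real-valued chains $X_1,\dots,X_n$ give the input rates of $n$ sources, and let $S$ be their sum. With service rate $c$ and a fixed initial content, the queue is

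$$Q(t)=Q(0)+\int_0^t\big(S(s)-c\big)\,ds+L(t), \tag{6.1}$$

where $L$ is the smallest nondecreasing function with $L(0)=0$ that keeps $Q$ nonnegative.

In the Gaussian model of [1], the aggregate input is Markov, and yet the conditional law of the queue generally depends on the separate states of the sources. This cannot happen for chains.

*Corollary 4 (no gain from observing the sources): If $S$ is Markov, then the conditional law of $(S(u+h),Q(u+h))_{h\ge0}$, given the histories of all the sources up to time $u$, depends only on $S(u)$ and $Q(u)$.*

Proof of Corollary 4: Given those histories, the sources continue as independent chains from their present states. By Theorem 3(ii), their sum continues from $S(u)$ with a fixed generator. By (6.1), the future of $Q$ is determined by $Q(u)$ and the future of $S$. ■

When $S$ is not Markov, the usual approach is to write it as a function of a larger Markov process. The distribution of the queue is then found from a linear system with one equation for each state of that process. For identical sources one uses the count array. The next result limits how much any other choice can save. Let $V(n\lambda)$ denote the irreducible $\mathfrak s$-module with highest weight $n\lambda$, whose dimension is given by Weyl's formula.

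*Theorem 4: Let $S$ be the sum of $n$ independent stationary copies of a chain with $\ell$ states, generator $A$, and highest weight $\lambda$. If $S$ is equal in law to a function of a Markov process $J$ with $N$ states, then*

$$N\ge\dim V(n\lambda). \tag{6.2}$$

*If the differences $A(x,x)-A(y,y)$ over ordered pairs $x\ne y$ are all distinct, then the smallest possible $N$ is exactly*

$$\binom{n+\ell-1}{\ell-1}. \tag{6.3}$$

Proof of Theorem 4:

Translate the chain as in Section 2. Choose rich sets in $(0,1)$ and $(1,2)$, with variables $w$ and $w'$. Splitting (3.1) at time one writes the generating polynomial of one source as $a(w)b(w')$, a row vector times a column vector. The generating polynomial of $\theta(S)$ is then

$$\big(a(w)b(w')\big)^n=a(w)^{\otimes n}\,b(w')^{\otimes n}. \tag{6.4}$$

Conditioning on $J(1)$ writes (6.4) as a sum of at most $N$ products of a function of $w$ and a function of $w'$. So its rank as a kernel in $(w,w')$ is at most $N$.

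By richness, the vectors $b(w')^{\otimes n}$ have the same span as the vectors $(\gamma\mathbf 1)^{\otimes n}$ for $\gamma\in G$. That span is $V(n\lambda)$, because $\mathbf 1^{\otimes n}$ is a highest weight vector. Similarly, the $a(w)^{\otimes n}$ have the same span as the $(\pi\gamma)^{\otimes n}$. Their common kernel in $V(n\lambda)$ is a submodule that does not contain $\mathbf 1^{\otimes n}$, so it is zero. The rank of (6.4) is therefore $\dim V(n\lambda)$, which proves (6.2).

The diagonal part $A^{[0]}$ lies in $\mathfrak g$. Under the last hypothesis, its adjoint action has distinct nonzero eigenvalues on the off-diagonal matrix units. Hence $\mathfrak g$ contains the matrix unit for every possible transition. By irreducibility, these generate $\mathfrak{sl}(V)$. Then $V(n\lambda)=\operatorname{Sym}^nV$, whose dimension is (6.3). The count array of the $n$ sources has exactly that many states. ■

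For instance, $n$ generic sources with rates in $\{0,1,\dots,\ell-1\}$ have an aggregate rate with only $n(\ell-1)+1$ values. Yet, for fixed $\ell$, every exact Markov-modulated model of that rate needs at least a constant times $n^{\ell-1}$ states.
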